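# Bounded Cycle Synthesis without a Bound on the States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded cycle synthesis, introduced by Finkbeiner and Klein, searches for a Mealy machine within two given bounds, one on its states and one on its simple cycles. We remove the first bound. If a universal co-Büchi automaton with $k$ states has an implementation with at most $m$ cycles, then it has such an implementation with at most $2m(2k+1)^k$ states. For $m$ in binary, the existence of an implementation with at most $m$ cycles, of whatever size, is 2EXPTIME-complete for LTL and NEXPTIME-complete for universal co-Büchi automata. We also strengthen the triple-exponential bounds of Finkbeiner and Klein. For realizable LTL specifications, triply exponentially many *states* suffice to attain the minimal number of cycles. In the worst case this many are necessary, already for safety specifications over a fixed set of signals, and even if the minimum only has to be approximated quasi-polynomially.

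## 1 Introduction

A synthesized controller is more useful if a person can read it. The classical algorithms [11] make no promise in this respect. Bounded synthesis [6] limits the number of states of the implementation. Bounded cycle synthesis, due to Finkbeiner and Klein [4], also limits the number of simple cycles in its state graph. They reduce the existence of an implementation within a state bound $n$ and a cycle bound $m$ to SAT, and show that the number of cycles enforced by an LTL formula is triply exponential in the worst case. See [5, 9] for later accounts.

The state bound limits what this procedure can tell us. If the SAT instance is unsatisfiable, a larger machine may still have at most $m$ cycles. Indeed, in an example from [4], one additional state reduces exponentially many cycles to a single one. Finkbeiner and Klein leave open how the two bounds should be increased. When can we stop adding states and conclude that the number of cycles is minimal?

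We answer this question. For a universal co-Büchi automaton with $k$ states and a cycle bound $m$, it suffices to consider machines with $2m(2k+1)^k$ states. The cycle bound can therefore be the only parameter of the search, and the minimal number of cycles over all implementations is computable. The proof uses a witness that records only the points at which cycles branch. Its size is polynomial in $m$ and $k$, although the machine it describes may be exponentially larger. As a consequence, LTL synthesis with a cycle bound in binary is 2EXPTIME-complete, like unrestricted LTL synthesis.

The state bound grows with $m$, and this is unavoidable. Every realizable LTL formula has an implementation of doubly exponential size. We show that an implementation with the fewest cycles may need *triply* exponentially many states, and that this many always suffice. The reason is that forgetting can create cycles. Suppose that the environment leads the system through one of two long corridors, and that the system may later return through either. Returning through the other corridor closes a long loop, which the inputs multiply into exponentially many cycles. To keep the number of cycles low, the system has to remember its entire route, although the specification does not ask for this.

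Our lower bound contains the triple-exponential lower bound on cycles from [4]. It uses the same temporal operators, but holds for safety specifications over a fixed set of signals. It also extends the trade-off from [4]: the price of a nearly minimal number of cycles can be an exponential increase in the number of states.

## 2 Preliminaries

Let $\mathcal I$ and $\mathcal O$ be disjoint finite sets of input and output signals, and let $\Sigma=2^{\mathcal I\cup\mathcal O}$. A *Mealy machine* $\mathcal M$ has a finite set $T$ of states, an initial state $t_I$, a transition function $\delta\colon T\times2^{\mathcal I}\to T$ and an output function $\lambda\colon T\times2^{\mathcal I}\to2^{\mathcal O}$. Each infinite input sequence, together with the resulting outputs, forms a *trace* in $\Sigma^\omega$.

A *cycle* of a directed multigraph is a nonempty closed walk without repeated vertices, viewed as a sequence of edges up to rotation. As in [4], the cycles of $\mathcal M$ are those of its state graph, which has one edge $(t,t')$ whenever $\delta(t,\nu)=t'$ for some $\nu$. We write SCC for strongly connected component. Logarithms are binary.

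We use LTL with the usual operators $\mathsf X,\mathsf U,\mathsf F,\mathsf G$. The size $|\varphi|$ is the number of distinct subformulas, and we assume that every signal occurs in $\varphi$. A machine *implements* $\varphi$ if all its traces satisfy $\varphi$, and $\varphi$ is *realizable* if it has an implementation. In that case, $\mathrm{st}(\varphi)$ and $\mathrm{cyc}(\varphi)$ denote the minimal numbers of states and of cycles over all implementations. An implementation with $\mathrm{cyc}(\varphi)$ cycles is *cycle-optimal*. A specification is a *safety* specification if every violating word has a finite prefix all of whose extensions violate it.

A *universal co-Büchi automaton* (UCW) is a tuple $\mathcal A=(\Sigma,Q,q_I,\Delta,R)$ with $\Delta\subseteq Q\times\Sigma\times Q$ and $R\subseteq Q$. It accepts a word if every infinite run on that word visits $R$ finitely often. A machine implements $\mathcal A$ if all its traces are accepted. We write $\Delta(S,\sigma)$ for the set of $\sigma$-successors of $S\subseteq Q$. In complexity statements, $\Sigma$ and $\Delta$ are listed explicitly.

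The *run graph* of $\mathcal M$ and $\mathcal A$ has an edge from $(t,q)$ to $(\delta(t,\nu),q')$ whenever $(q,\nu\cup\lambda(t,\nu),q')\in\Delta$. If $\mathcal M$ implements $\mathcal A$, then no closed walk reachable from $(t_I,q_I)$ meets $T\times R$.

We use three standard facts.

* **(F1)** An LTL formula $\varphi$ can be translated in exponential time into an equivalent UCW with $2^{O(|\varphi|)}$ states, by dualizing a Büchi automaton for $\neg\varphi$ [14].
* **(F2)** If $\varphi$ is realizable, then $\mathrm{st}(\varphi)\le 2^{2^{O(|\varphi|)}}$ [10, 11].
* **(F3)** A strongly connected multigraph $(V,E)$ with $E\neq\emptyset$ has at least $|E|-|V|+1$ cycles. Indeed, an ear decomposition has this many ears [2], and each ear creates a new cycle.

## 3 Bounds on the number of states

In this section we determine how many states may be needed to meet a bound on the cycles.

### 3.1 Upper bounds

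Fix a UCW $\mathcal A$ with $k$ states. A machine with few cycles has few states at which cycles branch. We keep these states and rebuild everything else. To preserve correctness we use rankings, which adapt the annotations of [6] and the even and odd ranks of [10].

A *ranking* is a map $f\colon Q\to\{\bot\}\cup\mathbb N$, where $\bot<0$. Rankings are compared pointwise, and $\operatorname{supp}f=\{q\mid f(q)\ne\bot\}$. For $x\in\mathbb N$, let $x^{(q)}=x+1$ if $q\in R$ and $x$ is even, and let $x^{(q)}=x$ otherwise. This operation is monotone in $x$. For $\sigma\in\Sigma$ define

$$(f\cdot\sigma)(q')=\max\{f(q)^{(q)}\mid q\in\operatorname{supp}f,\ (q,\sigma,q')\in\Delta\},$$

with $\max\emptyset=\bot$. Then $\operatorname{supp}(f\cdot\sigma)=\Delta(\operatorname{supp}f,\sigma)$.

A *skeleton* is a finite multigraph $(H,E)$ that is a disjoint union of strongly connected multigraphs, each with at least one edge, on vertex sets $H_1,\dots,H_s$. Its vertices are called *hubs*. Suppose that each hub $v$ carries a ranking $f_v$ whose numerical values are all even. We then define the following.

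* $D_v$ is the set of rankings with values in $\{\bot\}\cup\{f_v(q),f_v(q)+1\mid q\in\operatorname{supp}f_v\}$. Thus $|D_v|\le(2k+1)^k$.
* $X_0=\emptyset$. For $1\le j\le s$, the family $X_j\subseteq2^Q$ is the least one that contains $X_{j-1}$ and satisfies two rules:
  * (a) If $S\subseteq\operatorname{supp}f_v$ for some $v\in H_j$, then $S\in X_j$.
  * (b) If for every input $\nu$ there is a $\sigma$ with $\sigma\cap\mathcal I=\nu$ and $\Delta(S,\sigma)\in X_j$, then $S\in X_j$.
* For a ranking $f$ and a set $Y$ of rankings, $f\Rightarrow_jY$ means that for every input $\nu$ there is a $\sigma$ with $\sigma\cap\mathcal I=\nu$ such that
$$f\cdot\sigma\le g\ \text{ for some } g\in Y,\qquad\text{or}\qquad\operatorname{supp}(f\cdot\sigma)\in X_{j-1}.$$

Informally, $X_j$ contains the sets of obligations that can be handed over to the first $j$ components in finitely many steps.

A *witness* consists of a skeleton, even rankings $f_v$ for its hubs, and a ranking $g_e\in D_v$ for each edge $e$ leaving a hub $v$, such that:

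1. $\{q_I\}\in X_s$.
2. For all $j$ and $v\in H_j$, we have $f_v\Rightarrow_j\{g_e\mid e\text{ leaves }v\}$.
3. For every edge $e$ from $v\in H_j$ to $v'$, there is a sequence $g_1,\dots,g_\ell$ in $D_v$, with $\ell\ge1$, such that $g_1=g_e$, $g_i\Rightarrow_j\{g_{i+1}\}$ for $1\le i<\ell$, and $g_\ell\le f_{v'}$.

The sequences in Condition 3 are not part of the witness. A witness is *$m$-bounded* if its skeleton has at most $m$ cycles, at most $m$ hubs and at most $2m-1$ edges, and all values of its rankings are below $2mk$.

**Lemma 1.** *If $\mathcal A$ has an implementation with at most $m$ cycles, then it has an $m$-bounded witness.*

*Proof.* Let $\mathcal M$ be such an implementation, with unreachable states removed. Let $C_1,\dots,C_s$ be the SCCs that contain a cycle, numbered so that $C_i$ is reachable from $C_j$ only if $i\le j$. Call a successor of a state *internal* if it lies in the same SCC.

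*The skeleton.* Let $H_j$ consist of the states of $C_j$ with at least two internal successors. If there are none, then $C_j$ is a single cycle, and we let $H_j$ consist of one of its states. Every cycle of $\mathcal M$ contains a hub. For if each state on a cycle has only one internal successor, then the cycle is a whole SCC.

A *track* is a path $t_0t_1\dots t_\ell$ inside some $C_j$, with $\ell\geq 1$, whose endpoints are hubs and whose other states are not. Each hub $t_0$ and internal successor $t_1$ determine exactly one track. We take the tracks as the edges of the skeleton. Paths between hubs of $C_j$ split into tracks, so each $H_j$ is strongly connected.

Two tracks that share a non-hub state end in the same hub. The tracks on a cycle of the skeleton have distinct ends, so their concatenation is a cycle of $\mathcal M$. This cycle determines the tracks. Hence the skeleton has at most $m$ cycles.

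Let $C_j$ have $c_j$ cycles, and let $\deg t$ count the internal successors of $t$. By (F3), $\sum_{t\in C_j}(\deg t-1)\le c_j-1$. So $C_j$ has either one hub and one track, or at most $c_j-1$ hubs and at most $2(c_j-1)$ tracks. Summing over $j$ gives $|H|\le m$ and $|E|\le2m-1$.

*The rankings.* Let $Z(t)$ be the set of $q$ such that $(t,q)$ is reachable from $(t_I,q_I)$ in the run graph. Call a path of the run graph *rejecting* if it visits $T\times R$ before its last position.

Form an auxiliary multigraph on the pairs $(v,q)$ with $v\in H$ and $q\in Z(v)$. It has one edge for each path of the run graph that starts in such a pair and projects to a track. Since $\mathcal M$ implements $\mathcal A$, no rejecting edge lies on a closed walk. Every walk therefore has fewer than $mk$ rejecting edges. For $q\in Z(v)$, let $f_v(q)$ be twice the maximal number of rejecting edges on a walk ending in $(v,q)$. For $q\notin Z(v)$, let $f_v(q)=\bot$.

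For a track $e=t_0\dots t_\ell$ from $v$ to $v'$, put $g_0=f_v$ and

$$g_{i+1}=\max\{\,g_i\cdot(\nu\cup\lambda(t_i,\nu))\mid\delta(t_i,\nu)=t_{i+1}\,\},$$

where the maximum is pointwise. Set $g_e=g_1$.

Give a path $(t_0,q_0)\dots(t_i,q_i)$ of the run graph with $q_0\in Z(v)$ the value $f_v(q_0)+1$ if it is rejecting, and $f_v(q_0)$ otherwise. By induction on $i$, $g_i(q)$ is the maximal value of such a path with $q_i=q$. It follows that $g_i\in D_v$, that $\operatorname{supp}g_i\subseteq Z(t_i)$, and that $g_\ell\le f_{v'}$. All values are below $2mk$.

*The conditions.* We claim that if every hub reachable from a state $t$ lies in $H_1\cup\dots\cup H_j$, then every $S\subseteq Z(t)$ belongs to $X_j$. We use induction on the maximal number of steps that a path from $t$ takes to first meet a hub. This number is finite, since every cycle contains a hub. If $t$ is a hub, rule (a) applies. Otherwise, for every $\nu$, the set $\Delta(S,\nu\cup\lambda(t,\nu))$ is contained in $Z(\delta(t,\nu))$. It lies in $X_j$ by induction, so rule (b) applies.

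The claim for $t_I$ and $j=s$ gives Condition 1. For Conditions 2 and 3, consider a state $t_i$ with $i<\ell$ on a track in $C_j$, and an input $\nu$. Take $\sigma=\nu\cup\lambda(t_i,\nu)$. There are three cases.

* The transition leaves $C_j$. Then the claim gives $\operatorname{supp}(g_i\cdot\sigma)\in X_{j-1}$.
* It stays in $C_j$ and $i\ge1$. Then it leads to $t_{i+1}$, so $g_i\cdot\sigma\le g_{i+1}$.
* It stays in $C_j$ and $i=0$. Then it starts some track $e'$, so $f_v\cdot\sigma\le g_{e'}$. ∎

**Lemma 2.** *If $\mathcal A$ has an $m$-bounded witness, then it has an implementation with at most $m$ cycles and at most $2m(2k+1)^k$ states.*

*Proof.* For each edge $e$, choose a shortest sequence $g_1,\dots,g_\ell$ as in Condition 3. Its members are distinct, so $\ell\le(2k+1)^k$. Subdivide $e$ by $\ell-1$ fresh states carrying the rankings $g_1,\dots,g_{\ell-1}$. We call the subdivided component on $H_j$ the *$j$-th block*, and write $f_t$ for the ranking of a state $t$ in a block.

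Next, generate $X_1,\dots,X_s$ in this order, adding one new set at a time, and assign to each set $S$ a state $[S]$.

* If $S$ is added by rule (a), then $[S]$ is the hub $v$ from that rule.
* If $S$ is added by rule (b), then $[S]$ is a fresh state. On input $\nu$, it takes the letter $\sigma$ provided by the rule, outputs $\sigma\cap\mathcal O$ and moves to $[\Delta(S,\sigma)]$, which is already defined.

The initial state is $[\{q_I\}]$.

Let $t$ be a state of the $j$-th block and let $\nu$ be an input. Conditions 2 and 3 provide a letter $\sigma$, and $t$ outputs $\sigma\cap\mathcal O$. If $f_t\cdot\sigma\le f_{t'}$ for a successor $t'$ of $t$ in the block, the machine moves to such a $t'$. We call this an *inner* transition. Otherwise $\operatorname{supp}(f_t\cdot\sigma)\in X_{j-1}$, and the machine moves to $[\operatorname{supp}(f_t\cdot\sigma)]$.

Since $|H|\le|E|\le 2m-1$, the number of states is at most

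$$|H|+|E|\big((2k+1)^k-1\big)+2^k\le2m(2k+1)^k.$$

List the first block, then the fresh states for $X_1$ in the order of their creation, then the second block, then the fresh states for $X_2\setminus X_1$, and so on. Every transition that is not inner leads to a strictly earlier item of this list. Thus every cycle uses only inner transitions and comes from a cycle of the subdivided skeleton. There are at most $m$ of these.

For correctness, consider an infinite path $t_0t_1\dots$ of the machine from its initial state, and a run $q_0q_1\dots$ on its trace. By induction, $q_i\in\operatorname{supp}f_{t_i}$ if $t_i$ lies in a block, and $q_i\in S$ if $t_i$ is the fresh state $[S]$. From some point on, all transitions are inner, and then

$$f_{t_{i+1}}(q_{i+1})\ge f_{t_i}(q_i)^{(q_i)}\ge f_{t_i}(q_i).$$

These values are bounded, so they are eventually constant. The constant is even, because the path visits hubs infinitely often. A further visit to $R$ would increase it. Hence the run visits $R$ finitely often. ∎

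The two lemmas together give the state bound.

**Theorem 1.** *If a UCW with $k$ states has an implementation with at most $m$ cycles, then it has an implementation with at most $m$ cycles and at most $2m(2k+1)^k$ states.*

In particular, we can bound the size of cycle-optimal implementations.

**Theorem 2.** *Every realizable LTL specification $\varphi$ has a cycle-optimal implementation with at most $\mathrm{cyc}(\varphi)\cdot2^{2^{O(|\varphi|)}}\le 2^{2^{2^{O(|\varphi|)}}}$ states.*

*Proof.* The first bound follows from Theorem 1 and (F1). A cycle is determined by its partial successor function, so a machine with $N$ states has at most $(N+1)^N$ cycles. The second bound now follows from (F2). ∎

### 3.2 Lower bounds

We now show that the third exponential in Theorem 2 is necessary. The following observation will force a machine without long cycles to retrace its route.

**Lemma 3.** *Let $x\ne y$ be vertices of a directed multigraph, let $P$ be a simple path from $x$ to $y$, and let $P'$ be a simple path from $y$ to $x$. Then every vertex of $P'$ lies on a cycle that contains a vertex of $P$.*

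*Proof.* Put $y_0=y$. While $y_i\ne x$, let $y_{i+1}$ be the first vertex after $y_i$ on $P'$ that occurs strictly before $y_i$ on $P$. It exists because $x$ is such a vertex. The interior of the segment of $P'$ from $y_i$ to $y_{i+1}$ avoids the segment of $P$ from $y_{i+1}$ to $y_i$. The two segments therefore form a cycle. These cycles cover $P'$. ∎

**The game.** For $n\ge3$, let $K=2^n-1$. Choose $r$ with $1\le r\le K-3$, and put

$$d=2^r,\qquad L=2^{K-r-2}.$$

A *configuration* consists of a *height* $h$, with $0\le h<2Ld=2^{K-1}$, and a *color* in $\{0,1\}$. Its *section* is $\lfloor h/2L\rfloor\in\{0,\dots,d-1\}$.

A *move* of the environment consists of two bits $\mathit{up}$ and $\mathit{col}$. The height becomes $\min(h+1,2Ld-1)$ if $\mathit{up}=1$, and $\max(h-1,0)$ otherwise. A configuration with this new height is a *legal successor* if its color obeys the following rules:

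* If the section is unchanged, the color is unchanged.
* If the section increases, the new color is $\mathit{col}$.
* If the section decreases, the new color is arbitrary.

We write a configuration as $K$ bits: first the color, then the height, least significant bit first. The section occupies the offsets $K-r,\dots,K-1$.

**The specification.** We express the game by a formula $\varphi_{n,r}$. Its inputs are $\mathit{up},\mathit{col},\mathit{bit},\mathit{ask}$. Its outputs are $a,\mathit{old},\mathit{new},\mathit{seen},\mathit{echo}$ and a fixed number of auxiliary signals. Time is divided into *rounds* of $K$ steps. In each round, the system writes the current configuration on $\mathit{old}$ and its successor on $\mathit{new}$. The formula is the conjunction of four parts.

*(i) Offsets.* We use a maximal-length shift register sequence [7]. For every $n$ there is a binary sequence $\alpha$ that satisfies a recurrence $\alpha_{p+n}=\bigoplus_{i\in J}\alpha_{p+i}$, with $J\subseteq\{0,\dots,n-1\}$, and whose length-$n$ windows at positions $p$ and $p'$ are equal exactly if $p\equiv p'\pmod K$. Let $\mathit{at}_j=\bigwedge_{i<n}(\mathsf X^ia\leftrightarrow\alpha_{j+i})$ and $\mathit{last}=\mathit{at}_{K-1}$. The first part is

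$$\mathit{at}_0\wedge\mathsf G\Big(\mathsf X^na\leftrightarrow\bigoplus_{i\in J}\mathsf X^ia\Big).$$

It says that $a$ spells $\alpha$. Then $\mathit{at}_j$ holds exactly at offset $j$ of each round.

*(ii) Copying.* Consecutive rounds are linked by a spot check, a technique familiar from the hardness proof for LTL synthesis [13]. Define

$$\begin{aligned}\mu&=\mathsf X(\mathit{ask}\wedge\neg\mathit{seen}),\\ \mathit{next}&=\mathsf F(\mathit{last}\wedge\mathsf{XF}\mu)\wedge\neg\mathsf F\big(\mathit{last}\wedge\mathsf{XF}(\mathit{last}\wedge\mathsf{XF}\mu)\big).\end{aligned}$$

The second part is the conjunction of

$$\neg\mathit{seen}\wedge\mathsf G\big(\mathsf X\mathit{seen}\leftrightarrow(\mathit{seen}\vee\mathit{ask})\big)$$

and

$$\mathsf G\Big(\Big(\mathit{next}\wedge\bigwedge_{i<n}\big(\mathsf X^ia\leftrightarrow\mathsf F(\mu\wedge\mathsf X^ia)\big)\Big)\rightarrow\big(\mathit{new}\leftrightarrow\mathsf F(\mu\wedge\mathit{old})\big)\Big).$$

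Assume (i) and the constraint on $\mathit{seen}$. Then $\mu$ holds at most once, namely just before the first $\mathit{ask}$, and $\mathit{next}$ says that this position lies in the following round. The last formula is then equivalent to:

> $(\ast)$ If the first $\mathit{ask}$ occurs at position $p+1$, with $p\ge K$, then $\mathit{old}$ at position $p$ equals $\mathit{new}$ at position $p-K$.

*(iii) Legality.* In every round, the word on $\mathit{new}$ must be a legal successor of the word on $\mathit{old}$, for the move given in the first step of the round.

A deterministic finite automaton, independent of $n$ and $r$, checks this when it reads the round together with the truth values of $\mathit{at}_{K-r}$. It stores the move and the two colors from the first step, and ignores later inputs. It checks the increment or decrement with a carry bit. It also records whether both heights are minimal, whether both are maximal, and whether the sections differ.

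The auxiliary outputs encode the state of this automaton after each step. The third part says that this state is computed from the initial state where $\mathit{at}_0$ holds, is computed from the preceding state elsewhere, and is accepting where $\mathit{last}$ holds. This requires only $\mathsf G$, $\mathsf X$ and Boolean connectives.

*(iv) Echo.* The fourth part is $\mathsf G(\mathit{at}_0\rightarrow(\mathit{bit}\leftrightarrow\mathsf X\mathit{echo}))$. This is the gadget of [4, Lemma 3], applied once per round.

The subformulas $\mathsf X^ia$ are shared, so $|\varphi_{n,r}|=O(n)$, uniformly in $r$. The only temporal operators are $\mathsf X,\mathsf F,\mathsf G$. Replacing the last formula of (ii) by $(\ast)$ exhibits the language as an intersection of safety properties. Hence $\varphi_{n,r}$ is a safety specification.

**Lemma 4.** *The specification $\varphi_{n,r}$ has an implementation with at most $K\cdot2^{K+4}$ states. It also has an implementation with at most $2^{d+K+4}$ cycles.*

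*Proof.* Consider a finite multigraph whose nodes are labeled by configurations. Suppose that each node has, for each of the eight values of $(\mathit{up},\mathit{col},\mathit{bit})$, one edge to a node labeled by a legal successor.

Replace each edge by its own path of length $K$. The path is selected by the first input of a round and produces the outputs of that round. Take two copies of the result, one for each value of $\mathit{seen}$, and switch to the second copy at the first $\mathit{ask}$. Start at any node of the first copy.

This machine always repeats on $\mathit{old}$ what it wrote on $\mathit{new}$ one round earlier, so it satisfies $(\ast)$ and implements $\varphi_{n,r}$. It has at most $16K$ states per node, and twice as many cycles as the multigraph.

For the first implementation, take the $2^K$ configurations as nodes and choose color $0$ whenever the color is arbitrary.

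For the second, take as nodes the pairs $(h,\beta)$, where $\beta$ is a binary word whose length is the section of $h$. The color is the last letter of $\beta$, or $0$ if $\beta$ is empty. When the section increases, append $\mathit{col}$ to $\beta$. When it decreases, delete the last letter.

There are fewer than $2L\cdot2^d\le2^{d+K-2}$ nodes. They form a tree, and each edge is a loop or joins a node and its parent. Every cycle thus has length one or two. A node has at most four loops, at most four edges to its parent, and at most four edges from its parent. This gives at most $20$ cycles per node. The machine therefore has at most $40\cdot2^{d+K-2}\le2^{d+K+4}$ cycles. ∎

The second machine remembers one color for every section it has entered and not yet left downwards. Every machine with few cycles needs this much memory.

**Lemma 5.** *Every implementation of $\varphi_{n,r}$ with fewer than $2^L$ cycles has at least $2^{d-1}$ states and at least $2^{d-1}$ cycles.*

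*Proof.* Let $\mathcal M$ be such an implementation. Each reachable state determines its offset within a round, since the next $n$ values of $a$ identify that offset.

Call the input of a round *plain* if its first letter does not contain $\mathit{ask}$ and its other letters are empty. On a sequence of plain rounds, $\mathit{old}$ at each position $p\ge K$ equals $\mathit{new}$ at position $p-K$. Otherwise, adding $\mathit{ask}$ at position $p+1$ would leave the outputs up to $p$ unchanged and violate $(\ast)$.

Let $V$ be the set of states reached after one or more plain rounds. Assign to $t\in V$ the configuration written on $\mathit{new}$ in the round that led to $t$. This is well defined, because it equals the word that $\mathcal M$ writes on $\mathit{old}$ when it reads $\emptyset^K$ from $t$. We can therefore speak of the height $h(t)$, the section and the color of $t$.

*The graph of rounds.* Define a multigraph $G$ on $V$. It has an edge $(t,b,t')$ if some plain round with $\mathit{bit}=b$ in its first step leads from $t$ to $t'$. Along an edge, the height changes by at most one, and the color changes only if the section does.

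Fix one such round for each edge. A cycle of $G$ then expands to a closed walk of $\mathcal M$. We check that this walk repeats no state. States at different offsets differ, and the states at offset $0$ are the distinct vertices of the cycle. If two rounds shared a state at a positive offset, they would end in the same state, because their remaining inputs are empty. But distinct edges of a cycle have distinct ends.

The resulting cycle of $\mathcal M$ determines the cycle of $G$. Its states at offset $0$ give the vertices. The value of $\mathit{echo}$ that its states at offset $1$ output on the empty input gives the labels $b$. Hence $G$ has at most as many cycles as $\mathcal M$.

*Removing wide cycles.* For $w=w_0\dots w_{L-1}\in\{0,1\}^L$, let $G_w$ have vertex set $V$ and the edges $(t,b,t')$ with $b=w_{h(t)\bmod L}$. In $G_w$, every move is still available at every vertex.

Call a cycle *wide* if it visits at least $L$ different heights. The heights on a cycle form an interval, so a wide cycle visits all residues modulo $L$. It therefore lies in $G_w$ for at most one $w$. Since $G$ has fewer than $2^L$ cycles, some $G_w$ has no wide cycle. Fix this $w$, and let $B$ be an SCC of $G_w$ that no edge of $G_w$ leaves.

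*Counting states.* By moving down repeatedly, we find a vertex $t_0\in B$ of height $0$. For $\beta=\beta_1\dots\beta_{d-1}\in\{0,1\}^{d-1}$, let $P_\beta$ be the path in $B$ that starts in $t_0$, moves up $2Ld-1$ times, and uses $\mathit{col}=\beta_i$ when entering section $i$. This path is simple, and its vertices in section $i\ge1$ have color $\beta_i$. Let $t_\beta$ be its last vertex.

We show that $t_\beta$ determines $\beta$. Choose a simple path $P'$ in $B$ from $t_\beta$ to $t_0$. For each $1\le i<d$, choose a vertex $z_i$ of height $2Li+L$ on $P'$. These choices can be made depending only on the vertex $t_\beta$.

By Lemma 3, $z_i$ lies on a cycle of $G_w$ that meets $P_\beta$. This cycle is not wide, and $z_i$ lies in the middle of section $i$. So the cycle stays in section $i$, and all its vertices have the same color. Hence the color of $z_i$ is $\beta_i$. The vertices $t_\beta$ are therefore distinct, and $|B|\ge2^{d-1}$.

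*Counting cycles.* Every vertex of $B$ has at least two outgoing edges in $B$, since moving up and moving down lead to different heights. By (F3), $B$ has more than $|B|$ cycles, and so does $\mathcal M$. ∎

It remains to choose $r$. The case $\gamma=1$ of the next theorem matches Theorem 2.

**Theorem 3.** *Let $\gamma\ge1$ be an integer and let $\varepsilon=1/(2\gamma+3)$. For all sufficiently large $n$ there is a realizable safety specification $\varphi_n$ of size $O(n)$, over a fixed set of signals and with temporal operators $\mathsf X,\mathsf F,\mathsf G$ only, with the following property. Let $c=\mathrm{cyc}(\varphi_n)$. Every implementation with at most $2^{(\log c)^\gamma}$ cycles, and in particular every cycle-optimal one, has at least*

$$2^{2^{\varepsilon2^n}}$$

*states and at least that many cycles.*

*Proof.* Take $\varphi_n=\varphi_{n,r}$ with $r=\lfloor K/(2\gamma+2)\rfloor$. For large $n$ we have $d\ge K+4$, so Lemma 4 gives $\log c\le2d$. For large $n$ we also have $\gamma(r+1)<K-r-2$. Thus

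$$(\log c)^\gamma\le2^{\gamma(r+1)}<L,$$

and Lemma 5 applies. Finally, $d-1\ge2^{\varepsilon2^n}$ for large $n$. ∎

### 3.3 The trade-off between the two measures

The same specifications show that minimizing either measure can leave the other far from its minimum.

**Theorem 4.** *Let $\gamma$, $\varepsilon$, $\varphi_n$ and $c$ be as in Theorem 3 and its proof, and let $N=\mathrm{st}(\varphi_n)$. For all sufficiently large $n$:*

1. *Every implementation with at most $2^{(\log c)^\gamma}$ cycles has at least $2^{N^{\varepsilon/2}}$ states.*
2. *Every implementation with $N$ states has more than $2^{(\log c)^\gamma}$ cycles.*
3. *Every cycle-optimal implementation has at least $c^{1-o(1)}$ states.*

*Proof.* Lemma 4 gives $N\le K\cdot2^{K+4}\le2^{2^{n+1}}$. The first two claims follow by comparing this with the bound of Theorem 3. For the third, a cycle-optimal implementation has at least $2^{d-1}$ states, while $c\le2^{d+K+4}$ and $K=o(d)$. ∎

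Consequently, the bound of Theorem 1 cannot be replaced by $m^{1-\eta}\cdot2^{\mathrm{poly}(k)}$ for any $\eta>0$. For the automata of $\varphi_n$, the second factor is doubly exponential in $n$, whereas $c^{\eta-o(1)}$ is triply exponential.

A doubly exponential factor in $|\varphi|$ is needed as well. Keep parts (i) and (ii), drop (iv), and let the automaton in (iii) check that $\mathit{new}$ is $\mathit{old}+1$ modulo $2^K$. A cyclic counter, in two copies for $\mathit{seen}$, implements this specification with two cycles. In every implementation, all $2^K$ counter values occur on the empty input. As in the proof of Lemma 5, they require distinct states.

## 4 Bounding Only the Cycles

We turn to the synthesis problem with a single bound: given a specification and $m\ge1$, decide whether there is an implementation with at most $m$ cycles, and construct one if so.

### 4.1 Searching for a Witness

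By Lemmas 1 and 2, we can search for a witness instead of a machine.

**Lemma 6.** *For a UCW with $k$ states, the problem can be solved deterministically in time $(2mk)^{O(mk)}\cdot|\Sigma|^{O(1)}$.*

*Proof.* There are $(2m)^{O(m)}$ skeletons with at most $m$ hubs and fewer than $2m$ edges, including the order of their components. We count the cycles of each by inspecting all subsets of its edges. An $m$-bounded witness has fewer than $3m$ rankings, each chosen from $(2mk+1)^k$ possibilities. We enumerate all these candidates.

For each candidate, compute $X_1,\dots,X_s$ by fixed-point iteration on $2^Q$. Conditions 1 and 2 can then be checked directly. Condition 3 asks, for each edge, a reachability question in a graph on $D_v$. This takes time polynomial in $m$, $(2k+1)^k$ and $|\Sigma|$, and so does the construction in Lemma 2. ∎

**Theorem 5.** *Given an LTL specification and a number $m\ge1$ in binary, it is 2EXPTIME-complete to decide whether there is an implementation with at most $m$ cycles. If one exists, one can be constructed in doubly exponential time. Hardness holds for every fixed $m\ge1$.*

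*Proof.* By (F1), each of $m$, $k$ and $|\Sigma|$ is at most exponential in the length of the input. Lemma 6 gives the upper bound.

For hardness, we use that realizability is 2EXPTIME-hard already for co-safety formulas, that is, formulas in negation normal form whose only temporal operators are $\mathsf X$ and $\mathsf U$ [1]. (The order of the players does not matter. Replacing each input signal $i$ by $\mathsf Xi$ reduces Moore realizability to Mealy realizability.)

Every word that satisfies such a formula has a finite prefix all of whose extensions satisfy it. Given an implementation, König's lemma yields a depth by which all its traces have such a prefix. Unfold the implementation into a tree of this depth, and direct all further transitions to a single sink state. The result is an implementation with one cycle. So the formula is realizable if and only if it has an implementation with at most $m$ cycles. ∎

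To obtain a cycle-optimal implementation, first test realizability and then try $m=1,2,\dots$ in turn. The first success occurs at $m=\mathrm{cyc}(\varphi)$.

### 4.2 Reduction to SAT

The algorithm of Lemma 6 is exponential in $m$. For large $m$, one can instead use a SAT encoding of the two-bound problem, such as that of [4], with the state bound $2m(2k+1)^k$. By Theorem 1, unsatisfiability then excludes machines of every size. The size of this instance is polynomial in $m$, $(2k+1)^k$ and $|\Sigma|$. The next theorem shows that no deterministic algorithm has such a running time unless EXPTIME = NEXPTIME.

**Theorem 6.** *Given a UCW and a number $m\ge1$ in binary, it is NEXPTIME-complete to decide whether there is an implementation with at most $m$ cycles.*

*Proof.* For membership, guess a machine with at most $2m(2k+1)^k$ states, and check in the run graph that it is an implementation. Count its loops directly, and list its other cycles with Johnson's algorithm, which has linear delay [8]. Stop as soon as $m+1$ cycles have been found. This takes exponential time, and it is complete by Theorem 1.

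For hardness, we reduce from dependency quantified Boolean formulas. An instance consists of a CNF formula $\psi(x_1,\dots,x_p,y_1,\dots,y_q)$ and sets $J_1,\dots,J_q\subseteq\{1,\dots,p\}$. It is true if each $y_j$ can be chosen as a function of the restriction $x|_{J_j}$ so that $\psi$ holds for all $x$. Deciding this is NEXPTIME-complete [12, 3].

We use one input signal and two output signals. The specification requires the following protocol.

1. In the first $p$ steps, the input spells an assignment $x$.
2. In the next $q$ steps, the first output spells an assignment $y$ such that $\psi(x,y)$ holds.
3. In the next $q$ steps, the input selects an index $j$: the first of these steps in which it is true, or $q$ if there is none.
4. From then on, the first output repeats a word of length $q+p+1$. This word consists of the $j$-th unit vector, the assignment $x$ with all bits outside $J_j$ set to $0$, and the bit $y_j$. The second output marks exactly the beginnings of the repetitions.

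A nondeterministic automaton of polynomial size detects violations. It can guess a falsified clause and check its literals. Alternatively, it can guess $j$ and an offset in the repeated word, store the one relevant bit, check that $j$ is selected, and count modulo $q+p+1$ until it finds a wrong output at that offset. On finding a violation it enters a sink, its only rejecting state. Read as a UCW, this automaton defines the specification. Put $m=\sum_j2^{|J_j|}$.

Suppose that the instance is true. Implement the first three phases by a tree, and the fourth by one cycle for each pair $(j,x|_{J_j})$. This machine has $m$ cycles.

Conversely, consider an implementation with at most $m$ cycles. Supply $x$, followed by $q$ empty inputs, and let $y(x)$ be the answer. Then select $j$ and supply empty inputs forever. The machine eventually follows a single cycle, whose outputs on empty inputs determine the triple $(j,x|_{J_j},y_j(x))$. Hence at most $m$ triples occur. All $m$ pairs $(j,x|_{J_j})$ occur, so each occurs with exactly one value $y_j(x)$. Thus $y_j(x)$ depends only on $x|_{J_j}$, and the instance is true. ∎

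## 5 Conclusions

The number of cycles can serve as the only parameter of bounded synthesis. A cycle bound yields a sufficient state bound, and for LTL a cycle bound in binary leaves synthesis in 2EXPTIME. Reaching the minimal number of cycles, or even approximating it quasi-polynomially, can however raise the number of states from doubly to triply exponential.

These are worst-case results. We have not implemented the witness search, and in practice one would still try small state bounds first. Theorem 1 says when the search may end. Since $\mathrm{cyc}(\varphi)$ can have doubly exponentially many bits, Theorem 5 does not determine the complexity of computing it from $\varphi$ alone. That question remains open.
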